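# Optimal Transport over Discrete-time Nonlinear Systems using Exponentially Small Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a discrete-time nonlinear control system can transport one bounded probability density to another in $N$ steps, using inputs of size at most $e^{-\alpha N}$. The drift is a $C^2$ diffeomorphism of a closed manifold, and the linearization along almost every free trajectory is assumed controllable. For every volume-preserving drift, with no hyperbolicity or ergodicity assumption, we find the asymptotically minimal total variation error for all but countably many $\alpha$, under a bound on the intermediate densities that is sent to infinity after $N$. It equals the error of the free motion once the initial density is averaged along the stable manifolds of rate greater than $\alpha$, and the target density along the corresponding unstable manifolds. The density bound cannot be omitted in general. It can be omitted, and the drift may be dissipative, when the densities are taken relative to a Kolmogorov invariant measure with exactly two Lyapunov exponents $\lambda^+>0>-\lambda^-$. With inputs of size $\varepsilon$, transport between nonconstant densities to within a small fixed error then takes asymptotically $\max(1/\lambda^+,1/\lambda^-)\log(1/\varepsilon)$ steps, whereas steering between two typical points takes $(1/\lambda^++1/\lambda^-)\log(1/\varepsilon)$ steps.

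## I. INTRODUCTION

A swarm of weakly actuated agents in a strong ambient flow must let the flow do most of the work of moving it. The same is true of a tracer in a stirred fluid. When the population is described by a probability measure, this raises a basic question about optimal transport over a control system: how much actuation is needed to reach a target measure, and which properties of the drift determine the answer?

Optimal transport has been extended to linear [4] and nonholonomic [3] control systems, and to systems with input and density constraints [5]. For general discrete-time systems, Elamvazhuthi, Grover and Berman [1] proved that stochastic feedback transports one compactly supported measure to another if every point of the target support is reachable from every point of the initial support. They observed that this condition is conservative. Duality methods [6] and entropy-regularized formulations [7] have since been developed. These works treat a fixed horizon. Computations for the double-gyre flow [1], [2] show that optimal controls exploit the stable and unstable manifolds of the drift, and in [2] the cost falls sharply as the horizon grows.

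For a single trajectory, this effect is known as *targeting*. Shinbrot, Ott, Grebogi and Yorke [8] gave a heuristic expression for the steering time in terms of Lyapunov exponents; see [9] for higher dimensions and [10] for a qualitative reachability theorem. A related literature studies how fast small noise relaxes a density to the uniform one. It gives exact logarithmic asymptotics for toral automorphisms [11] and bounds under quantitative mixing assumptions [12], [13]. In the transport problem both end measures are prescribed, and a lower bound must hold for every way of choosing the inputs.

In this paper, we solve the transport problem asymptotically for inputs of size $e^{-\alpha N}$. We work with bounded densities $\rho_0,\rho^f$, a $C^2$ invertible drift $F$ on a closed manifold, and a controllable linearization. A scalar input is allowed. If $F$ preserves volume, then for all but countably many $\alpha$ the least total variation error under a large bound on the intermediate densities is asymptotically

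$$\tfrac12\big\|\,\mathbb E[\rho_0\mid\mathcal S_\alpha]-\mathbb E[\rho^f\mid\mathcal U_\alpha]\circ F^N\big\|_{L^1}.$$

Here $\mathcal S_\alpha$ and $\mathcal U_\alpha$ consist of the unions of stable and unstable manifolds of rate greater than $\alpha$ (Theorem IV.9). The formula holds in every dimension. It is approached by agents that apply inputs only during a bounded number of initial and final steps.

We then remove the density bound, and the preservation of volume, for invariant measures whose fastest stable and unstable foliations are ergodic. This gives the minimum time and the exponential rate of the minimum energy at a fixed small tolerance (Theorem V.2). For Kolmogorov measures with exactly two exponents, we also prove a targeting law of the form predicted in [8] (Theorem V.4). On a mixing component of an area-preserving map with nonzero exponents, a density can therefore be steered to within a fixed tolerance in half the time needed to join two typical points.

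Two ideas are borrowed. Lemma IV.1 adapts the weak-limit form of the Hopf argument [14], and the product form of our transport plan is modeled on that of a Schrödinger bridge (see [7]).

## II. NOTATION AND TERMINOLOGY

Let $X\subset\mathbb R^M$ be a compact smooth $d$-dimensional manifold without boundary. Distances $|x-y|$ are Euclidean. Let $F:X\to X$ be a $C^2$ diffeomorphism. We extend $DF^k(x)$ by zero on the normal space and fix $L\ge2$ such that, for all $k\ge0$ and $x,y\in X$,

$$|F^ky-F^kx|\le L^k|y-x|,\qquad |F^ky-F^kx-DF^k(x)(y-x)|\le L^{k+1}|y-x|^2.\tag{1}$$

Let $\nu$ be an $F$-invariant Borel probability measure. Densities, norms, conditional expectations and "a.e." refer to $\nu$. The total variation distance between probability measures is $d_{TV}(\mu,\mu')=1-(\mu\wedge\mu')(X)$.

For $\alpha\ge0$, define

$$W^{\pm}_\alpha(x)=\Big\{y\in X:\ \limsup_{n\to\infty}\tfrac1n\log|F^{\mp n}x-F^{\mp n}y|<-\alpha\Big\}.$$

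Each family partitions $X$ into *leaves*, which $F$ permutes. We write $\mathcal U_\alpha$ for the $\sigma$-algebra of $\nu$-measurable sets that agree, up to a null set, with a union of leaves $W^+_\alpha$. We define $\mathcal S_\alpha$ in the same way from $W^-_\alpha$. Both increase with $\alpha$, and replacing $F$ by $F^{-1}$ exchanges them.

Every invariant set belongs to $\mathcal U_\alpha$, and likewise to $\mathcal S_\alpha$. Indeed, backward Birkhoff limits of continuous functions are constant along the leaves $W_\alpha^+$, and they are dense among the invariant functions in $L^2$.

We call $\nu$ *smooth along* $W^+_\alpha$ if there is a measurable partition $\zeta$, with $\zeta(x)\subset W^+_\alpha(x)$ a.e., whose conditional measures are absolutely continuous with respect to the Riemannian volume of the leaves. On a one-point leaf, volume means counting measure. The *Pinsker $\sigma$-algebra* is the largest factor of zero entropy, and $\nu$ is a *Kolmogorov measure* if this factor is trivial.

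We recall the following results of Pesin theory; see [15], [16], and, for part (e), [17, Theorem B].

**Theorem II.1.**

(a) *For a.e. $x$, every $\gamma$ larger than all Lyapunov exponents at $x$, and every $\eta>0$, there is $\ell\geq1$ with $\|DF^n(F^jx)\|\le\ell e^{\gamma n+\eta j}$ for all $n,j\ge0$.*

(b) *For a.e. $x$, the leaf $W^+_\alpha(x)$ is an immersed submanifold tangent to the sum $E(x)$ of the Oseledets spaces with exponent greater than $\alpha$. It is $\{x\}$ if $E(x)=0$. It equals $W_0^+(x)$ if no exponent lies in $(0,\alpha]$.*

(c) *Let $0<\gamma<\alpha$, and let $\Lambda$ be the invariant set of Lyapunov regular points with no exponent in $[\gamma,\alpha]$. On $\Lambda$, write $T_xX=E(x)\oplus E'(x)$ for the invariant Oseledets splitting. There is $\theta\in(0,1]$, depending only on $F,\gamma,\alpha$, with the following property. For each $\kappa>0$ there are a compact set $P\subset\Lambda$ with $\nu(\Lambda\setminus P)<\kappa$ and a constant $\ell$ such that, for $z,z'\in P$:*

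- *the two projections of the splitting have norm at most $\ell$, and $\|DF^n|_{E'(z)}\|\le\ell e^{\gamma n}$ for $n\ge0$;*
- *the orthogonal projections $\Pi_z$ onto $E(z)$ satisfy $\|\Pi_z-\Pi_{z'}\|\le\ell|z-z'|^\theta$;*
- *there is a $C^1$ diffeomorphism $\iota_z$, depending measurably on $z$, from the ball of radius $1/\ell$ in $E(z)$ onto a neighborhood of $z$ in $W_\alpha^+(z)$, with $\iota_z(0)=z$ and $\|D\iota_z(\xi)-\mathrm{Id}\|\le\ell|\xi|^\theta$.*

(d) *If $\nu$ is absolutely continuous with respect to volume and $\alpha>0$ is a.e. not an exponent, then $\nu$ is smooth along $W_\alpha^+$.*

(e) *Both $\mathcal U_0$ and $\mathcal S_0$ equal the Pinsker $\sigma$-algebra.*

(f) *If $\nu$ is ergodic and has no zero exponent, then $W_0^+(p)\cap W_0^-(q)\ne\emptyset$ for a set of pairs $(p,q)$ of positive $\nu\otimes\nu$-measure.*

## III. PROBLEM FORMULATION

Let $U$ be a compact neighborhood of $0$ in a Euclidean space, and set $U_\varepsilon=\{u\in U:|u|\le\varepsilon\}$. We study the system

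$$x_{n+1}=T(x_n,u_n),\qquad T(\cdot,0)=F,\tag{2}$$

where $T:X\times U\to X$ is continuous, and is $C^1$ near $X\times\{0\}$. Let $R_N^x(\varepsilon)$ be the set of states reachable from $x$ in $N$ steps with inputs in $U_\varepsilon$.

A *stochastic feedback law* is a Markov kernel $K_n$ from $X$ to $U$. A sequence of such laws generates the measures

$$\mu_{n+1}(A)=\int_X\int_U\mathbf 1_A(T(x,u))\,K_n(x,du)\,d\mu_n(x).$$

Given any probability measure on state-input trajectories, we can take $K_n(x,\cdot)$ to be the conditional law of $u_n$ given $x_n=x$. By induction, these feedback laws reproduce the law of $(x_n,u_n)$ at every time. To construct feedback laws, it therefore suffices to construct random trajectories.

Let $O_k$ be the open set of initial states at which the map $(u_0,\dots,u_{k-1})\mapsto x_k$ has rank $d$ at the zero input. These sets increase with $k$. Our controllability assumption is

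**(H)** $\nu\big(\bigcup_kO_k\big)=1$.

Since $F^{-1}O_k\subset O_{k+1}$, an ergodic measure satisfies (H) as soon as one point of its support lies in some $O_k$.

Unless stated otherwise, $\mu_0=\rho_0\nu$ and $\mu^f=\rho^f\nu$ are probability measures with $0\le\rho_0,\rho^f\le B$. We write $\varepsilon_N=e^{-\alpha N}$, where $\alpha>0$.

**Problem III.1 (Transport with exponentially small inputs).** Given $C\in[B,\infty]$, let $e_N^C(\alpha)$ be the infimum of $d_{TV}(\mu_N,\mu^f)$ over stochastic feedback laws with values in $U_{\varepsilon_N}$ that satisfy

$$\mu_n\le C\nu\qquad\text{for }C\le n\le N-C.\tag{3}$$

Determine the behavior of $e_N^C(\alpha)$ as $N\to\infty$.

Constraint (3) limits congestion. It is void when $C=\infty$.

**Problem III.2 (Minimum time and minimum energy).** Fix $\delta>0$ and impose no density bound. Let $N_\delta(\varepsilon)$ be the least horizon such that, for this and every longer horizon $N$, inputs in $U_\varepsilon$ can achieve $d_{TV}(\mu_N,\mu^f)\le\delta$. Let

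$$J_\delta(N)=\inf\Big\{\sum_{n=0}^{N-1}\int_X\int_U|u|^2K_n(x,du)\,d\mu_n(x):\ d_{TV}(\mu_N,\mu^f)\le\delta\Big\}.$$

Determine the asymptotics of $N_\delta(\varepsilon)$ and $J_\delta(N)$.

For comparison, the controllability theorem of [1] states that $\mu_N=\mu^f$ can be achieved with inputs in $U_\varepsilon$, for arbitrary probability measures on $X$, if

$$\operatorname{supp}\mu^f\subset R_N^x(\varepsilon)\quad\text{for every }x\in\operatorname{supp}\mu_0.\tag{4}$$

## IV. CONTROLLABILITY ANALYSIS

This section solves Problem III.1. Choose Borel versions, with values in $[0,B]$, of

$$a=\mathbb E[\rho_0\mid\mathcal S_\alpha],\qquad b=\mathbb E[\rho^f\mid\mathcal U_\alpha].$$

Set $b_N=b\circ F^N$ and

$$\Delta_N=\tfrac12\|a-b_N\|_1=1-\int\min(a,b_N)\,d\nu .$$

### A. Construction of the transport

Partition $X$ by a cubical grid in $\mathbb R^M$ of side $\varepsilon_N/N$. By averaging over translations, we can position the grid so that the points within $\varepsilon_N/N^3$ of its walls have measure at most $2M/N^2$. Let $Q_N(x)$ be the cell containing $x$, and let $\mathbb E_N=\mathbb E^\alpha_N$ be conditional expectation on this partition. Approximation by continuous functions shows that $\mathbb E_Nf\to f$ in $L^1$ for every $f\in L^1$.

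**Lemma IV.1.** *Let $g$ be bounded. If $\mathbb E[g\mid\mathcal U_\alpha]=0$, then $\|\mathbb E_N(g\circ F^N)\|_2\to0$. If $\mathbb E[g\mid\mathcal S_\alpha]=0$, then $\|\mathbb E_N(g\circ F^{-N})\|_2\to0$.*

*Proof.* By symmetry, we need only prove the first statement. The function $h_N=\mathbb E_N(g\circ F^N)\circ F^{-N}$ is the orthogonal projection of $g$ onto the functions that are constant on the images of the cells under $F^N$. Hence $\|h_N\|_2^2=\langle g,h_N\rangle$. It suffices to show that every weak limit point $h$ of $(h_N)$ is $\mathcal U_\alpha$-measurable.

By invariance and the Borel–Cantelli lemma, for a.e. $x$ the point $F^{-N}x$ is eventually farther than $\varepsilon_N/N^3$ from the walls of the $N$th grid. If $y\in W_\alpha^+(x)$, then $|F^{-N}x-F^{-N}y|=o(\varepsilon_N/N^3)$. Thus $h_N(x)=h_N(y)$ for all large $N$.

By Mazur's lemma, $h$ is an a.e. limit of convex combinations of the $h_N$ whose indices tend to infinity. Therefore $h(x)=h(y)$ whenever $x$ and $y$ belong to one leaf and to a fixed set of full measure. This proves the required measurability. ∎

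**Lemma IV.2.** *Let $f$ be bounded, and let $\Phi$ be continuous on $[0,B]^2$. Then both*

$$\mathbb E_N\big[f\,\Phi(a,b_N)\,(\rho^f-b)\circ F^N\big]\quad\text{and}\quad \mathbb E_N\big[f\,\Phi(a\circ F^{-N},b)\,(\rho_0-a)\circ F^{-N}\big]$$

*tend to zero in $L^1$.*

*Proof.* By uniform approximation and linearity, we may assume that $\Phi(s,t)=\phi(s)\psi(t)$. In the first expression, replace the fixed function $f\phi(a)$ by $\mathbb E_N[f\phi(a)]$. This causes an error that vanishes in $L^1$, and the new factor can be taken outside $\mathbb E_N$. Now apply Lemma IV.1 to $g=\psi(b)(\rho^f-b)$. The second expression is treated symmetrically. ∎

**Lemma IV.3.** *Let $O\subset O_k$ be compact. There are $c,r_0>0$ with the following property. If $z\in O$, $r\le r_0$, $|x-z|\le r$ and $|y-F^kz|\le r$, then $x$ can be steered to $y$ in $k$ steps by inputs of size at most $cr$. The inputs can be chosen as Borel functions of $(x,z,y)$.*

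*Proof.* At each $z\in O$, restrict the input sequence to a $d$-dimensional subspace on which the derivative of the endpoint map is invertible. The implicit function theorem gives a $C^1$ steering input $\mathbf u(x,y)$ near $(z,F^kz)$. By uniqueness it vanishes when $y=F^kx$, so $|\mathbf u(x,y)|=O(|y-F^kx|)$. Finitely many such neighborhoods suffice. ∎

**Proposition IV.4.** *Assume* (H). *For every $\tau>0$ there is $C<\infty$ such that $e_N^C(\alpha)\le\Delta_N+3\tau+o(1)$.*

*Proof.* Let $\Phi(s,t)=1/\max(s,t,\tau)$, and define

$$w_N=\rho_0\cdot(\rho^f\circ F^N)\cdot\Phi(a,b_N),\qquad \tilde w_N=w_N\circ F^{-N}.$$

Both functions are bounded by $B^2/\tau$. Since $t\Phi(s,t)\le1$ and $s\Phi(s,t)\le1$, Lemma IV.2 and the convergence of $\mathbb E_N\rho_0$ and $\mathbb E_N\rho^f$ give

$$\|(\mathbb E_Nw_N-\rho_0)^+\|_1\to0,\qquad\|(\mathbb E_N\tilde w_N-\rho^f)^+\|_1\to0.\tag{5}$$

Integrating the two statements of that lemma in turn, and using $st\Phi(s,t)\ge\min(s,t)-\tau$, we also obtain

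$$\int w_N\,d\nu=\int a\,b_N\,\Phi(a,b_N)\,d\nu+o(1)\ge1-\Delta_N-\tau-o(1).\tag{6}$$

Consider the following measure on triples $(x,z,y)$:

$$w_N(z)\,\nu(dz)\;\nu\big(dx\mid Q_N(z)\big)\;\nu\big(dy\mid Q_N(F^Nz)\big).$$

Its $x$- and $y$-marginals have densities $\mathbb E_Nw_N$ and $\mathbb E_N\tilde w_N$. By (H), choose $k$ and a compact set $O\subset O_k$ with $\nu(X\setminus O)\le\tau^2/B^2$. Multiply the measure by

$$\min\Big(1,\frac{\rho_0(x)}{\mathbb E_Nw_N(x)}\Big)\,\min\Big(1,\frac{\rho^f(y)}{\mathbb E_N\tilde w_N(y)}\Big)\,\mathbf 1_O(z)\,\mathbf 1_O(F^{N-k}z).$$

The resulting measure has $x$-marginal at most $\mu_0$ and $y$-marginal at most $\mu^f$. By (5) and (6), its mass is at least $1-\Delta_N-3\tau-o(1)$.

To each triple, assign the trajectory that goes from $x$ to $F^kz$ in $k$ steps, moves freely to $F^{N-k}z$, and goes to $y$ in the last $k$ steps. The cells have diameter $o(\varepsilon_N)$, so Lemma IV.3 supplies inputs in $U_{\varepsilon_N}$ for large $N$. Let the rest of $\mu_0$ move freely.

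Then $d_{TV}(\mu_N,\mu^f)\le\Delta_N+3\tau+o(1)$. For $k\le n\le N-k$ we have $\mu_n\le(B+B^2/\tau)\nu$. We may therefore take $C=\max(k,B+B^2/\tau)$. ∎

### B. Obstructions to transport

We next show that inputs cannot change the final value of a $\mathcal U_\alpha$-measurable function, except on a vanishing fraction of the mass. This will hold under any one of the following conditions:

- **(C1)** $\mathcal U_\alpha$ is trivial.
- **(C2)** At a.e. point, all exponents are less than $\alpha$.
- **(C3)** At a.e. point $\alpha$ is not an exponent, and $\nu$ is smooth along $W_\alpha^+$.

Call $(x_0,\dots,x_N)$ a *pseudo-orbit* if $|x_{n+1}-Fx_n|\le c_0\varepsilon_N$ for all $n$, where $c_0$ is a fixed constant. For a suitable $c_0$ and large $N$, every trajectory with inputs in $U_{\varepsilon_N}$ is a pseudo-orbit of $F$, and its reversal is a pseudo-orbit of $F^{-1}$.

**Lemma IV.5.** *Let $\omega_N(x)$ be the supremum of $|x_N-F^Nx|$ over pseudo-orbits with $x_0=x$. Under* (C2), *$\omega_N\to0$ a.e.*

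*Proof.* Choose $\gamma\in(0,\alpha)$ larger than all exponents at $x$, and put $\eta=(\alpha-\gamma)/4$. The deviation $v_n=x_n-F^nx$ satisfies

$$v_{n+1}=DF(F^nx)v_n+q_n,\qquad|q_n|\le c_0\varepsilon_N+L^2|v_n|^2.$$

We claim that $|v_n|\le\varepsilon_Ne^{2\eta N+\gamma n}$ for all $n\le N$ when $N$ is large. If this holds for all $j<n$, then $|v_j|^2\le\varepsilon_Ne^{\gamma j}$, so $|q_j|\le(c_0+L^2)\varepsilon_Ne^{\gamma j}$. Variation of constants and Theorem II.1(a) give

$$|v_n|\le N\ell(c_0+L^2)\,\varepsilon_Ne^{\eta N+\gamma n},$$

which closes the induction. Thus $\omega_N(x)\le e^{-2\eta N}$ for large $N$. ∎

Under (C3), a pseudo-orbit may separate from the free orbit long before time $N$, and a different argument is needed. For the next two lemmas, assume (C3), fix $\eta\in(0,\alpha/4)$, and put $\gamma=\alpha-4\eta$. Let $\Lambda$ and $\theta$ be as in Theorem II.1(c).

For a set $P$ from that theorem and $z\in P$, let $\sigma_{z,R}$ be the image under $\iota_z$ of the uniform probability measure on the ball of radius $R$ in $E(z)$.

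**Lemma IV.6.** *If $G_N$ are Borel sets with $\nu(G_N)\to1$, and $R_N\to0$, then*

$$\int_P\sigma_{z,R_N}(X\setminus G_N)\,d\nu(z)\to0.$$

*Proof.* Write the conditional measure on $\zeta(z)$ as $\nu_z=\varrho\,\mathrm{vol}|_{\zeta(z)}$, where $0<\varrho<\infty$ a.e. Fix $s>1$ and let $H=\{z\in P:1/s\le\varrho(z)\le s\}$. Denote the dimension of the leaf by $q$, and its intrinsic open balls by $B^W(z,R)$.

By Theorem II.1(c), there is a constant $c$ such that, for all $z\in P$ and all small $R$,

$$\sigma_{z,R}\le cR^{-q}\,\mathrm{vol}|_{B^W(z,2R)},\qquad\mathrm{vol}\,B^W(z,2R)\le cR^q.$$

The Lebesgue density theorem on the leaves gives $\sigma_{z,R}(H\cap\zeta(z))\to1$ as $R\to0$, for a.e. $z\in H$. The measure $\nu(dz)\nu_z(dz')$ is symmetric in $z$ and $z'$. Hence

$$\begin{aligned}\int_H\sigma_{z,R}\big((H\cap\zeta(z))\setminus G_N\big)\,d\nu&\le cs\int_HR^{-q}\,\nu_z\big((H\cap B^W(z,2R))\setminus G_N\big)\,d\nu\\&=cs\int_{H\setminus G_N}R^{-q}\,\nu_z\big(H\cap B^W(z,2R)\big)\,d\nu\\&\le c^2s^2\,\nu(X\setminus G_N).\end{aligned}$$

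The upper limit of the integral in the statement is therefore at most $\nu(P\setminus H)$. Let $s\to\infty$. ∎

Call a measurable set *saturated* if it is a union of leaves $W_\alpha^+$ and is contained in $\Lambda$ up to a null set. Preimages of saturated sets under $F$ are saturated.

Call a sequence of sets $(A_N)$ *$\beta$-resolved* if there are Borel sets $G_N$ with $\nu(G_N)\to1$ such that

$$y,y'\in G_N,\quad|y-y'|\le e^{-\beta N}\quad\Longrightarrow\quad\mathbf 1_{A_N}(y)=\mathbf 1_{A_N}(y').$$

By a diagonal argument, it is enough to find such sets for large $N$ with $\liminf\nu(G_N)$ arbitrarily close to $1$. In particular, a constant sequence $A_N=A$ is $\beta$-resolved for every $\beta>0$: take the union of large compact subsets of $A$ and of its complement.

Fix an integer

$$J>\frac{4\log L}{\theta\eta}.\tag{7}$$

The following lemma is the main step. It shows that pulling back a saturated set refines it only at the rate of the slow directions.

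**Lemma IV.7.** *Let $\beta\ge\eta$, and let $(A_N)$ be a $\beta$-resolved sequence of saturated sets. If $0\le k_N\le N/J+1$, then $(F^{-k_N}A_N)$ is $\beta'$-resolved, where $\beta'=\beta+(\gamma+\eta)/J$.*

*Proof.* Write $k=k_N$, $r=e^{-\beta N}$, $r'=e^{-\beta'N}$ and $R=rL^{2N/J}$. These definitions and (7) give $R\to0$ and

$$L^kr'=o(R),\qquad e^{\gamma k}r'+L^{k+1}r'^2+R^{1+\theta}=o(r).\tag{8}$$

Let $G_N$ be sets showing that $(A_N)$ is $\beta$-resolved. Given $\kappa>0$, take $P$ from Theorem II.1(c), and take a compact set $P'\subset X\setminus\Lambda$ with $\nu(P')>\nu(X\setminus\Lambda)-\kappa$. Let $G_N'$ be a Borel subset of full measure of

$$\big(P'\setminus F^{-k}A_N\big)\ \cup\ \big\{y\in P:\ F^ky\in P,\ \sigma_{F^ky,R}(G_N)>2/3\big\}.$$

Lemma IV.6 and invariance give $\liminf\nu(G_N')\ge1-3\kappa$.

Let $y,y'\in G_N'$ satisfy $|y-y'|\le r'$. For large $N$, both points lie in $P'$ or both lie in $P$. In the first case, neither belongs to $F^{-k}A_N$.

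In the second case, put $z=F^ky$ and $z'=F^ky'$. Split the tangential part of $y'-y$ along $E(y)\oplus E'(y)$. By (1), (8) and Theorem II.1(c),

$$z'-z=v+o(r),\qquad v\in E(z),\qquad|v|=o(R).\tag{9}$$

Here and below, the estimates are uniform in $y$ and $y'$. Since $|z-z'|\le R$, we have $\|\Pi_z-\Pi_{z'}\|\le\ell R^\theta$. In particular, $E(z)$ and $E(z')$ have the same dimension.

Consider the affine map $\xi\mapsto\xi'=\Pi_{z'}(\xi-v)$ from $E(z)$ to $E(z')$. Its Jacobian tends to $1$, and for $|\xi|\le R$,

$$\xi'=\xi-v+O(R^{1+\theta}).\tag{10}$$

It therefore sends the uniform measure on the $R$-ball of $E(z)$ to within $o(1)$, in total variation, of the uniform measure on the $R$-ball of $E(z')$. Both $\sigma_{z,R}(G_N)$ and $\sigma_{z',R}(G_N)$ exceed $2/3$. Hence there is $\xi$, with $|\xi|,|\xi'|\le R$, such that $\iota_z(\xi)$ and $\iota_{z'}(\xi')$ both belong to $G_N$. By (8)–(10),

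$$\iota_z(\xi)-\iota_{z'}(\xi')=(z+\xi)-(z'+\xi')+O(R^{1+\theta})=o(r).$$

Since $A_N$ is a union of leaves, the defining property of $G_N$ gives

$$\mathbf 1_{A_N}(z)=\mathbf 1_{A_N}(\iota_z(\xi))=\mathbf 1_{A_N}(\iota_{z'}(\xi'))=\mathbf 1_{A_N}(z').$$

As $\kappa$ was arbitrary, the lemma follows. ∎

**Proposition IV.8.** *Let $\mathbb P_N$ be measures of mass at most one on pseudo-orbits, whose marginals at times $0$ and $N$ are at most $B\nu$. Assume* (C1), (C2) *or* (C3). *In the case of* (C3), *assume also that the marginals satisfy* (3) *for a fixed $C<\infty$. Then, for every bounded $\mathcal U_\alpha$-measurable $g$,*

$$\int|g(x_N)-g(F^Nx_0)|\,d\mathbb P_N\to0.$$

*Proof.* The laws of $x_N$ and $F^Nx_0$ are at most $B\nu$. We may therefore approximate $g$ in $L^1$ and assume that $g=\mathbf 1_A$.

Under (C1), the integral is zero. Under (C2), choose compact subsets of $A$ and $X\setminus A$ with total measure at least $1-\kappa$. They are a positive distance apart, so Lemma IV.5 bounds the upper limit by $2B\kappa$. Let $\kappa\to0$.

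Assume (C3). Since $\alpha$ is a.e. not an exponent, $\nu(\Lambda)\to1$ as $\eta\to0$. Since $\Lambda$ is invariant, it belongs to $\mathcal U_\alpha$. Thus it suffices to fix $\eta$ and treat a saturated set $A$.

The constant sequence $A$ is $\eta$-resolved. Any integer $m_N\in[0,N]$ is a sum of $J$ integers in $[0,N/J+1]$. Applying Lemma IV.7 $J$ times shows that $(F^{-m_N}A)$ is resolved with exponent $\eta+(\gamma+\eta)=\alpha-2\eta$.

Put $n_j=\lfloor jN/J\rfloor$. By (1) and (7), for $0\le j<J$ and large $N$,

$$|x_{n_{j+1}}-F^{n_{j+1}-n_j}x_{n_j}|\le c_0NL^{N/J+1}\varepsilon_N\le e^{-(\alpha-2\eta)N}.$$

Both points on the left have laws at most $\max(B,C)\nu$. Taking $m_N=N-n_{j+1}$, we conclude that

$$\mathbf 1_A(F^{N-n_j}x_{n_j})=\mathbf 1_A(F^{N-n_{j+1}}x_{n_{j+1}})$$

outside a set of $\mathbb P_N$-measure $o(1)$. There are only $J$ such equalities, and together they give the result. ∎

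### C. The minimal transport error

We can now prove the main result.

**Theorem IV.9.** *Let $\nu$ be any invariant probability measure of the $C^2$ drift $F$. Let $\rho_0,\rho^f$ be bounded densities, and let $\alpha>0$.*

1. *If* (H) *holds, then $\lim_{C\to\infty}\limsup_{N\to\infty}\big(e_N^C(\alpha)-\Delta_N\big)\le0$. In particular, $e_N^\infty(\alpha)\le\Delta_N+o(1)$.*
2. *If each of $F$ and $F^{-1}$ satisfies one of* (C1)–(C3), *then $e_N^C(\alpha)\ge\Delta_N-o(1)$ for every $C<\infty$. If each satisfies* (C1) *or* (C2), *this also holds for $C=\infty$.*

*Consequently, suppose that $\nu$ is absolutely continuous with respect to volume, that* (H) *holds, and that $\pm\alpha$ are a.e. not Lyapunov exponents. The last condition excludes at most countably many $\alpha$. Then*

$$\lim_{C\to\infty}\limsup_{N\to\infty}\Big|\,e_N^C(\alpha)-\tfrac12\big\|\mathbb E[\rho_0\mid\mathcal S_\alpha]-\mathbb E[\rho^f\mid\mathcal U_\alpha]\circ F^N\big\|_1\Big|=0.\tag{11}$$

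*Proof.* Part 1 follows from Proposition IV.4, because $e_N^C$ is nonincreasing in $C$.

For part 2, take any admissible feedback laws for each $N$. Weight their trajectories by $\frac{d(\mu_N\wedge\mu^f)}{d\mu_N}(x_N)$, and call the resulting measure $\mathbb P_N$ the *matched part*. Its mass is $m_N=1-d_{TV}(\mu_N,\mu^f)$. Its initial and final marginals are at most $\mu_0$ and $\mu^f$. Proposition IV.8, applied to $F$ and to $F^{-1}$, yields

$$\int\big(|b(x_N)-b(F^Nx_0)|+|a(x_0)-a(F^{-N}x_N)|\big)\,d\mathbb P_N\to0.\tag{12}$$

Fix $\tau>0$. Let $\chi(s,t)\in[0,1]$ be a Lipschitz function that equals $1$ for $s\le t$ and $0$ for $s\ge t+\tau$, and set $\bar\chi=1-\chi$. Then $s\chi+t\bar\chi\le\min(s,t)+\tau$.

Integrate the identity $1=\chi+\bar\chi$ at the point $(a(x_0),b(x_N))$. Using (12), then the marginal bounds, and then Lemma IV.2, we obtain

$$\begin{aligned}m_N&=\int\big[\chi(a(x_0),b(F^Nx_0))+\bar\chi(a(F^{-N}x_N),b(x_N))\big]\,d\mathbb P_N+o(1)\\&\le\int\big[\rho_0\,\chi(a,b_N)+(\rho^f\circ F^N)\,\bar\chi(a,b_N)\big]\,d\nu+o(1)\\&=\int\big[a\,\chi(a,b_N)+b_N\,\bar\chi(a,b_N)\big]\,d\nu+o(1)\\&\le1-\Delta_N+\tau+o(1).\end{aligned}$$

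Letting $\tau\to0$ proves part 2. Finally, under the assumptions for (11), Theorem II.1(d) gives (C3) for both $F$ and $F^{-1}$. ∎

**Remark IV.10 (When every density can be reached).** Let $\nu$ be absolutely continuous and satisfy (H). There is an $\alpha>0$ for which $\lim_C\limsup_Ne_N^C(\alpha)=0$ for all pairs of bounded densities if and only if $\nu$ is Kolmogorov. If it is, Theorem II.1(b),(e) gives $a=b=1$ for small $\alpha$. If it is not, take $\rho_0=1$ and a nonconstant Pinsker-measurable $\rho^f$. Then $\Delta_N=\frac12\|1-\rho^f\|_1>0$ for every $\alpha$. The values of $\alpha$ excluded from (11) are covered by monotonicity.

## V. OPTIMAL CONTROL

We now turn to Problem III.2. In this section there is no density bound, and $F$ need not preserve volume. We use the following condition, which says that the fastest foliations are ergodic.

**(E)** The measure $\nu$ is ergodic, with largest exponent $\lambda^+>0$ and smallest exponent $-\lambda^-<0$. Moreover, $\mathcal U_\alpha$ is trivial for $\alpha<\lambda^+$, and $\mathcal S_\alpha$ is trivial for $\alpha<\lambda^-$.

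By Theorem II.1(b),(e), condition (E) holds for every Kolmogorov measure with exactly one positive and one negative exponent, counted without multiplicity. This includes normalized area on any mixing component of an area-preserving surface map with nonzero exponents, since such a component is Bernoulli [18].

**Proposition V.1.** *Under* (H) *and* (E),

$$\lim_{N\to\infty}e_N^\infty(\alpha)=\begin{cases}0,&\alpha<\min(\lambda^+,\lambda^-),\\ d_{TV}(\mu^f,\nu),&\lambda^+<\alpha<\lambda^-,\\ d_{TV}(\mu_0,\nu),&\lambda^-<\alpha<\lambda^+,\\ \frac12\iint|\rho_0(x)-\rho^f(y)|\,d\nu(x)\,d\nu(y),&\alpha>\max(\lambda^+,\lambda^-).\end{cases}$$

*Proof.* If $\alpha<\lambda^+$, then (C1) holds and $b=1$. If $\alpha>\lambda^+$, then (C2) holds, and $b=\rho^f$ because almost all leaves are points. The corresponding statements hold for $F^{-1}$ and $a$. Hence $e_N^\infty(\alpha)-\Delta_N\to0$ by Theorem IV.9, which gives the first three cases.

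Condition (E) implies that $\nu$ is Kolmogorov, and hence mixing. Approximating $|s-t|$ by polynomials then gives the limit of $\Delta_N$ in the last case. ∎

**Theorem V.2.** *Assume* (H) *and* (E), *and put $\lambda=\min(\lambda^+,\lambda^-)$. If the densities are bounded and $0<\delta<\min\{d_{TV}(\mu_0,\nu),d_{TV}(\mu^f,\nu)\}$, then*

$$\lim_{\varepsilon\to0}\frac{N_\delta(\varepsilon)}{\log(1/\varepsilon)}=\frac1\lambda,\qquad\lim_{N\to\infty}\frac1N\log J_\delta(N)=-2\lambda.$$

*Proof.* Let $\alpha<\lambda$. By Proposition V.1, $e_N^\infty(\alpha)<\delta$ for large $N$. Thus, for small $\varepsilon$, every horizon $N\ge\log(1/\varepsilon)/\alpha$ is feasible. Also, $J_\delta(N)\le Ne^{-2\alpha N}$ for large $N$.

Let $\alpha>\lambda$ with $\alpha\ne\lambda^\pm$. By Jensen's inequality, the last value in Proposition V.1 is at least each of the two preceding values. Hence $\lim e_N^\infty(\alpha)>\delta$, and the horizon $\lfloor\log(1/\varepsilon)/\alpha\rfloor$ is infeasible for small $\varepsilon$.

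Suppose that feasible laws with energy at most $e^{-2\alpha'N}$ exist along a subsequence, where $\alpha'>\alpha$. By Markov's inequality, the trajectories that ever use an input larger than $e^{-\alpha N}$ have probability $o(1)$. Replacing them by free trajectories gives $e_N^\infty(\alpha)\le\delta+o(1)$ along the subsequence, a contradiction. Letting $\alpha$ and $\alpha'$ tend to $\lambda$ completes the proof. ∎

**Remark V.3 (Exact endpoint constraint).** In the setting of Theorem V.2, suppose also that every state can be reached from every other in some fixed number $k$ of steps, using the whole of $U$. For $\alpha<\lambda$, one can achieve $\mu_N=\mu^f$ exactly while the expected number of inputs larger than $e^{-\alpha N}$ tends to zero. To do so, keep the matched part, let the remaining mass move freely for $N-k$ steps, and transport it by the theorem of [1]. For $\alpha>\lambda$ this is impossible, by the replacement argument above.

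The next theorem treats steering between individual points, and between two different invariant measures. In both cases the time is a sum of two terms rather than their maximum.

**Theorem V.4.** *Let $\nu_0,\nu_1$ be Kolmogorov invariant measures, possibly equal but not the same Dirac measure. Suppose that each satisfies* (H) *and has exactly two exponents $\lambda_i^+>0>-\lambda_i^-$. Suppose also that $W_0^+(p)\cap W_0^-(q)\neq\emptyset$ for a set of pairs of positive $\nu_0\otimes\nu_1$-measure, which is automatic if $\nu_0=\nu_1$. Define $\alpha_*$ by*

$$\frac1{\alpha_*}=\frac1{\lambda_0^+}+\frac1{\lambda_1^-}.$$

*Then*

$$(\nu_0\otimes\nu_1)\{(x,y):y\in R_N^x(\varepsilon_N)\}\longrightarrow\begin{cases}1,&\alpha<\alpha_*,\\0,&\alpha>\alpha_*.\end{cases}$$

*If $\nu_0\ne\nu_1$, and $\mu_0,\mu^f$ have bounded densities relative to $\nu_0,\nu_1$ respectively, then $e_N^\infty(\alpha)$ tends to $0$ for $\alpha<\alpha_*$ and to $1$ for $\alpha>\alpha_*$.*

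*Proof.* The assertion about $\nu_0=\nu_1$ is Theorem II.1(f). Write $N=n+n'$ with $n=\lfloor N\alpha_*/\lambda_0^+\rfloor$, so that $n'/N\to\alpha_*/\lambda_1^-$.

Let $\alpha>\alpha_*$. There are $\beta>\lambda_0^+$ and $\beta'>\lambda_1^-$ with $\varepsilon_N\le\min(e^{-\beta n},e^{-\beta'n'})$ for large $N$. Apply Lemma IV.5 forward for $n$ steps and backward for $n'$ steps. If $y\in R_N^x(\varepsilon_N)$, then

$$|F^nx-F^{-n'}y|\le\omega_n(x)+\omega'_{n'}(y),\tag{13}$$

where the two terms tend to zero $\nu_0$-a.e. and $\nu_1$-a.e., respectively.

Under $\nu_0\otimes\nu_1$, the pair $(F^nx,F^{-n'}y)$ again has law $\nu_0\otimes\nu_1$. This measure gives no mass to the diagonal, because a Kolmogorov measure is either a Dirac measure or has no atoms. Hence the probability of (13) tends to zero.

If $\nu_0\ne\nu_1$, these ergodic measures are mutually singular, so all but an arbitrarily small part of their masses lies on two disjoint compact sets. Under any matched part, the laws of $F^nx_0$ and $F^{-n'}x_N$ are at most $B\nu_0$ and $B\nu_1$. Thus (13) forces the matched mass to tend to zero.

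Now let $\alpha<\alpha_*$. Choose $\beta<\lambda_0^+$ and $\beta'<\lambda_1^-$ with $e^{-\beta n}+e^{-\beta'n'}=o(\varepsilon_N)$. Let $H_\ell$ be the closed set of pairs $(p,q)$ for which some $z$ satisfies

$$|F^{-j}z-F^{-j}p|\le\ell e^{-\beta j},\qquad|F^jz-F^jq|\le\ell e^{-\beta'j}\qquad(j\ge0).$$

By hypothesis and Theorem II.1(b), some $H_\ell$ has positive measure. By Lemma IV.1, the contractions $g\mapsto\mathbb E_n^\beta(g\circ F^n)$ on $L^2(\nu_0)$ and $g\mapsto\mathbb E_{n'}^{\beta'}(g\circ F^{-n'})$ on $L^2(\nu_1)$ converge strongly to the respective mean-value operators. Their tensor product therefore converges strongly to the mean-value operator on $L^2(\nu_0\otimes\nu_1)$.

Apply this to $\mathbf 1_{H_\ell}$. For all pairs $(x,y)$ outside a set of measure $o(1)$, there are points $x',y'$ in the cells of $x,y$ with $(F^nx',F^{-n'}y')\in H_\ell$. For the associated point $z$, the free orbit from $F^{-n}z$ to $F^{n'}z$ starts within $o(\varepsilon_N)$ of $x$ and ends within $o(\varepsilon_N)$ of $y$.

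If $x$ and $F^{-k}y$ lie in a fixed compact set $O\subset O_k$, Lemma IV.3 joins $x$ and $y$ to this orbit with admissible inputs. By (H), both $\nu_i(O)$ can be made arbitrarily close to $1$. This proves that the reachability probability tends to $1$.

Finally, couple $\mu_0$ and $\mu^f$ independently. Choose a trajectory for each reachable pair by measurable selection from the compact set of admissible trajectories, and let the other pairs move freely. This gives $e_N^\infty(\alpha)\to0$. ∎

**Remark V.5 (Conservatism of pointwise reachability).** Take $\nu_0=\nu_1=\nu$ in Theorem V.4. To leading order, condition (4) requires at least $(1/\lambda^++1/\lambda^-)\log(1/\varepsilon)$ steps. By Theorem V.2, transport to within any fixed small tolerance requires only $\max(1/\lambda^+,1/\lambda^-)\log(1/\varepsilon)$ steps. For area-preserving maps, the ratio of these two times is two.

## VI. EXAMPLES

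### A. Example 1: Toral Automorphisms with a Scalar Input

Consider $x_{n+1}=\mathsf Ax_n+\mathsf Gu_n$ on $\mathbb R^d/\mathbb Z^d$, where $\mathsf A\in GL(d,\mathbb Z)$ and $\nu$ is Lebesgue measure. Assumption (H) is the Kalman rank condition. The leaves $W_\alpha^+$ are translates of a subspace $E$, so $\mathcal U_\alpha$ is generated by the characters whose frequencies annihilate $E$.

Suppose that $\mathsf A$ has spectral radius $r(\mathsf A)>1$ and that its characteristic polynomial is irreducible over $\mathbb Q$. Every nonzero integer vector is then cyclic for both $\mathsf A$ and $\mathsf A^T$. Hence (E) holds, and (H) holds for any nonzero integer column $\mathsf G$. Theorem V.2 applies with

$$\lambda=\min\{\log r(\mathsf A),\ \log r(\mathsf A^{-1})\}.$$

The intermediate exponents play no role.

Suppose instead that $(\mathsf A,\mathsf G)$ is controllable and that $\mathsf A$ consists of two hyperbolic $2\times2$ blocks with positive exponents $\lambda_1>\lambda_2$. For $\lambda_2<\alpha<\lambda_1$, the functions $a$ and $b$ are the marginal densities on the second torus. The limiting error in (11) is then $\frac12\iint|a(x)-b(y)|\,dx\,dy$, so only the slower factor obstructs transport.

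### B. Example 2: Double-Gyre and Hénon Systems

By cutting off its stream function outside the rectangle, the double-gyre map of [1] extends to a smooth area-preserving map of a torus. With additive planar inputs, (H) holds everywhere, so (11) applies to normalized area on the rectangle. Theorem V.2 applies on every mixing component with nonzero exponents. We do not prove that such a component exists for this map.

For a dissipative example, consider

$$T((x,y),u)=\big(1-(p+u)x^2+y,\ qx\big).$$

For a set of parameters $(p,q)$ of positive measure, with $q\neq0$ small, the attractor carries a hyperbolic Bernoulli SRB measure $\nu$ whose support is the whole attractor [19]. We extend the system from a large disc to the sphere. The two-step controllability determinant is $\pm q\,x_0^2x_1^2$, which is nonzero at the fixed point in the attractor. Thus (H) and (E) hold. Since $\lambda^+<\lambda^-$, the minimum time in Theorem V.2 is asymptotic to $\log(1/\varepsilon)/\lambda^+$.

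### C. Example 3: Necessity of the Density Bound

We use the blow-up construction of Katok and Lewis [20]. Let $\mathsf A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ act on the two-torus, with positive exponent $\lambda$. Near the origin, use the coordinate $s=|x|^2/2$ and the polar angle $\varphi$, and let $\mathbf e_\varphi$ be the corresponding unit vector. The map becomes

$$(s,\varphi)\mapsto\big(s\,|\mathsf A\mathbf e_\varphi|^2,\ \arg\mathsf A\mathbf e_\varphi\big).$$

This expression is smooth and preserves $ds\,d\varphi$ for either sign of $s$. Glue two punctured tori $X_1,X_2$ along the circle $s=0$, using $s=-|x|^2/2$ on $X_2$. We obtain a smooth area-preserving diffeomorphism $F$ of a closed surface. For small $u\in\mathbb R^M$, let $T(x,u)$ be the point of the surface nearest to $F(x)+u$.

Let $\mu_0$ and $\mu^f$ have bounded densities with compact supports in $X_1$ and $X_2$, respectively, and let $\alpha<\lambda/5$. Both tori are invariant, so $\Delta_N=1$. By Theorem IV.9, $e_N^C(\alpha)\to1$ for every finite $C$.

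Nevertheless, $e_N^\infty(\alpha)=0$ for all large $N$. To see this, choose $\beta\in(\alpha,\lambda/5)$ and put $r=e^{-\beta N}$, $n=\lfloor N/2\rfloor$ and $z=(\sqrt r,0)$. The eigendirections have quadratic irrational slopes, so a segment of length $l$ in either direction is $O(1/l)$-dense in the torus. Any $x\in\operatorname{supp}\mu_0$ and $y\in\operatorname{supp}\mu^f$ therefore lie within $r$ of points $x',y'$ such that

$$|\mathsf A^nx'-z|+|\mathsf A^{n-N}y'-z|=O(r^{-1}e^{-\lambda N/2})=o(r^{3/2}),$$

where distances are measured in the respective flat tori. In the coordinates $(s,\varphi)$, both $F^nx'$ and $F^{n-N}y'$ lie within $O(r)$ of $(0,0)$. Three inputs of size $O(r)=o(\varepsilon_N)$ thus steer $x$ to $y$. Condition (4) holds, and the transport is exact.

## VII. CONCLUSIONS

For volume-preserving $C^2$ drifts with controllable linearization, we have determined the asymptotic error of transport between bounded densities with inputs of size $e^{-\alpha N}$. The result holds for all but countably many $\alpha$, under a large congestion bound. When the fastest foliations of an invariant measure are ergodic, neither that bound nor the preservation of volume is needed, and the extreme Lyapunov exponents determine the minimum time and the exponential rate of the minimum energy.

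Our time and energy laws concern a fixed positive tolerance. They do not give the energy of exact transport, which a small fraction of the agents may dominate. It also remains to find the minimal error for general drifts without a congestion bound. Example 3 shows that it can depend on invariant sets of zero volume.
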